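\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\FR}{\mathcal{F}_{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{How many relations determine a relationally exchangeable law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crane and Dempsey showed that an infinite relationally exchangeable structure is a mixture of i.i.d.\ sequences of relations with the names of the elements erased. Suppose the mixture has at most $K$ components, each with at most $N$ recurring elements. We ask for the least $n$ such that the law of the first $n$ relations determines the whole law. In the worst case over all such mixtures and all signatures, $n$ lies between $2KL(N)$ and $KL(N)\exp(O(\log^7N))$. Here $L(N)=\exp((1+o(1))\sqrt{N\log N})$ is Landau's function, the largest order of a permutation of $N$ objects. The lower bound holds already for paths and for hyperedges. For fixed $N$ it is exact up to an additive constant.
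\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Sample animals independently from a population of $N$ species with frequencies $p_1,\ldots,p_N$, and record only which animals are of the same species. The first $k$ animals all agree with probability $\sum_ip_i^k$. By Newton's identities, the law of the partition of the first $N$ animals determines the ranked frequencies, which are the parameter in Kingman's representation \cite{Kingman}.

Now sample phone calls between two callers and three receivers. The six possible calls can be listed as $(j\bmod 2,\ j\bmod 3)$ for $j=0,\ldots,5$. Give the $j$th call probability $(1+\cos(\theta+\pi j/3))/6$, and erase the names of the five people. The law of the first five calls does not depend on $\theta$, although the law of the first six does.

The effect is much stronger for paths. Arrange $97$ routers in layers of sizes $16,9,5,7,11,13,17,19$, and let each message pass through one router in every layer. The same construction gives a continuum of distinct laws which, once the routers' names are erased, all agree on the first $232{,}792{,}559$ messages.

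These are examples of the \emph{relationally exchangeable structures} of Crane and Dempsey \cite{CD}. Their theorem represents the law of an infinite structure by a mixing measure on a simplex, and they propose the resulting family as a statistical model. For that use one would like a stronger statement, in which a model of finite size is already determined by a finite restriction, as it is for species. We find how far the theorem can be strengthened in this direction.

Consider mixtures of at most $K$ components, each having at most $N$ recurring elements and at most $r$ of them in any one relation. Let $n(N,r,K)$ be the least $n$ such that every such mixture, over every signature, is determined among all relationally exchangeable laws by the law of its first $n$ relations. For $1\le r\le N$ put
\[
L_r(N):=\max\{\lcm(q_1,\ldots,q_k):\ k\le r,\ q_i\ge1,\ q_1+\cdots+q_k\le N\}.
\]
Then $L(N):=L_N(N)$ is Landau's function, and $\log L(N)\sim\sqrt{N\log N}$ \cite{Landau}. Theorem \ref{thm:main} states that, for all $N\ge2$ and $K\ge1$,
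\begin{align}
2KL(N)&\le n(N,N,K)\le KL(N)\exp(C\log^7N),\label{eq:main1}\\
2KL_r(N)&\le n(N,r,K)\le 2KL_r(N)+c_N,\label{eq:main2}
\end{align}
where $C$ is absolute and $c_N$ depends only on $N$. So the router example is nearly the worst possible. In particular, a single component on $N$ elements requires $\exp((1+o(1))\sqrt{N\log N})$ relations in the worst case.

When names are observed, Vandermeulen and Scott \cite{VS} proved that $2K$ observations determine a mixture of $K$ i.i.d.\ laws, and that this is sharp. Newman \cite{Newman} studies related rigidity questions for exchangeable sequences. By \eqref{eq:main2}, erasing the names multiplies $2K$ by exactly $L_r(N)$ in the limit of large $K$.

Without names, the observable quantities are polynomial invariants of the symmetric group, as in orbit recovery \cite{Bandeira}. Noether's degree bound \cite{Noether} then leads to an upper bound of order $K\cdot N!$. G\"obel's bound \cite{Gobel} is quadratic in the number of possible relations, and that number is at least exponential in $N$ for hyperedges or paths of unrestricted size. For degree bounds in the case of weighted graphs, see \cite{Thiery,Hordan}. It is classical that cyclic subgroups force invariants of high degree; see \cite{KK}, and \cite{HMP} for a partial converse. Our lower bound combines this idea with Gauss--Chebyshev quadrature.

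Most of the work goes into showing that the lower bound is nearly attained. For \eqref{eq:main1} we prove an interpolation theorem for permutation groups in arbitrary real representations, Theorem \ref{thm:orbit}. It is an analogue of the bound $\exp((1+o(1))\sqrt{N\log N})$ of Babai and Seress \cite{BS} on the diameter of a permutation group of degree $N$. Its proof uses the theorem of Helfgott and Seress \cite{HS} and other published consequences of the classification of finite simple groups. The proof of \eqref{eq:main2} does not use the classification.

\section{Finite determination}

We write $[n]:=\{1,\ldots,n\}$ and $S_n$ for its symmetric group. Throughout, $N\ge2$, and $C$ denotes an absolute constant whose value may change from line to line.

\subsection{Relational structures}

We recall the setting of \cite{CD}. A \emph{signature} assigns an arity to each of countably many symbols. A \emph{relation} consists of a finite set of elements and finitely many tuples of these elements, each tuple attached to a symbol of the matching arity. Let $\R$ be a set of relations whose elements are positive integers. Enlarging $\R$ if necessary, we assume that it is closed under injective relabeling. Edges, hyperedges and paths are all of this form.

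Two sequences of relations are equivalent if a single bijection between their sets of elements carries the $j$th relation of one to the $j$th relation of the other, for every $j$. An equivalence class is a \emph{relationally labeled structure}. Infinite structures carry the $\sigma$-field generated by their restrictions to $[n]$, $n\ge1$. A random infinite structure is \emph{relationally exchangeable} if permuting the indices $j$ preserves its law.

Let $\R^\star$ be the countable set of relations obtained from members of $\R$ by renaming some of their elements, possibly none, as $0,-1,-2,\ldots$. The non-positive elements are called \emph{blips}. Their labels play no role, so we identify members of $\R^\star$ that differ by a permutation of the blips. Let $\FR$ be the simplex of probability vectors $f=(f_B)_{B\in\R^\star}$. Given $f$, draw $B_1,B_2,\ldots$ independently from $f$, and replace the blips of each $B_j$ by new elements that occur in no other relation. Write $\eps_f$ for the law of the resulting relationally labeled structure, and put $\eps_\phi:=\int\eps_f\,\phi(df)$.

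\begin{thm}[Crane and Dempsey \cite{CD}]\label{thm:CD}
Every relationally exchangeable law is $\eps_\phi$ for some probability measure $\phi$ on $\FR$.
\end{thm}

The \emph{propensity} of a positive integer $i$ is $\nu_f(i):=\sum_{B\ni i}f_B$, and $i$ is \emph{recurring} if $\nu_f(i)>0$. Let $\FR(N,r)$ consist of those $f$ that have at most $N$ recurring elements and are supported on relations with at most $r$ positive elements. The number of blips is unrestricted. The following terminology is adapted from \cite{VS}.

\begin{defn}\label{defn:determined}
A relationally exchangeable law is \emph{$n$-determined} if no other relationally exchangeable law has the same restriction to $[n]$. We write $n(N,r,K)$ for the least $n$ such that $\eps_\phi$ is $n$-determined for every signature, every $\R$, and every probability measure $\phi$ supported on at most $K$ points of $\FR(N,r)$.
\end{defn}

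\subsection{A rotating family}

We begin with the general form of the examples in Section \ref{section:introduction}.

\begin{prop}\label{prop:lower}
Let $1\le r\le N$ and $L=L_r(N)$. Let $\R$ consist of the hyperedges with at most $r$ elements, or of the paths with at most $r$ nodes. There are $f^\theta\in\FR(N,r)$, $\theta\in\mathbb{R}$, with the following properties.
\begin{itemize}
\item[(i)] The laws $\eps_{f^\theta}$, $0\le\theta\le\pi/L$, are distinct and have the same restriction to $[L-1]$.
\item[(ii)] For each $K\ge1$, some mixture of $K$ of these laws is not $(2KL-1)$-determined.
\end{itemize}
\end{prop}

\begin{proof}
Choose $q_1,\ldots,q_k$ attaining $L$, and note that $L\ge N\ge2$. Use as elements the pairs $(i,a)$ with $i\in[k]$ and $a\in\mathbb{Z}/q_i$, numbered in any way. For $j\in\mathbb{Z}/L$, let $B_j$ be the hyperedge or path formed by
\[
(1,\ j\bmod q_1),\ \ldots,\ (k,\ j\bmod q_k).
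\]
These $L$ relations are distinct. Define the probability vector
\[
f^\theta_{B_j}:=\frac{1+\cos(\theta+2\pi j/L)}{L},\qquad j\in\mathbb{Z}/L.
\]

If an event $E$ depends only on the first $n$ relations, then $\eps_{f^\theta}(E)$ is a trigonometric polynomial in $\theta$ of degree at most $n$. The relabelings $(i,a)\mapsto(i,a+1)$ and $(i,a)\mapsto(i,-a)$ send $B_j$ to $B_{j+1}$ and $B_{-j}$, respectively. So this polynomial is even and has period $2\pi/L$:
\begin{equation}\label{eq:cos}
\eps_{f^\theta}(E)=\sum_{0\le l\le n/L}a_l(E)\cos(lL\theta).
\end{equation}
The event $E_n$ that the first $n$ relations coincide has probability $\sum_j(f^\theta_{B_j})^n$. When $L$ divides $n$, this gives
\begin{equation}\label{eq:top}
a_{n/L}(E_n)=(2L)^{1-n}\ne0.
\end{equation}
Part (i) follows from \eqref{eq:cos} with $n=L-1$ and \eqref{eq:top} with $n=L$.

For (ii), let $\phi_K$ be the law of $f^\theta$ when $\theta$ is uniform on $\{(2i-1)\pi/(2KL):i\in[K]\}$. The mean of $\cos(lL\theta)$ is then $0$ for $0<l<2K$ and $-1$ for $l=2K$. By \eqref{eq:cos}, $\eps_{\phi_K}$ and $\eps_{\phi_{K+1}}$ have the same restriction to $[2KL-1]$. By \eqref{eq:top}, they differ on $E_{2KL}$.
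\end{proof}

\subsection{Reduction to polynomials}

For the upper bounds we pass from restrictions to polynomials. Some care is needed, because an element seen only once may be either recurring or a blip.

Fix $N$ and $r$. For $0\le m\le N$, let $\mathcal{T}_m$ be the set of $B\in\R^\star$ with at most $r$ positive elements, all in $[m]$. Let $\Delta_m$ be the set of $f\in\FR(N,r)$ whose set of recurring elements is $[m]$. Renumbering the recurring elements in increasing order preserves $\eps_f$, so every mixing measure on $\FR(N,r)$ may be taken on $\Delta_0\cup\cdots\cup\Delta_N$. The group $S_m$ acts on $\mathcal{T}_m$, and hence on $\Delta_m$, again preserving $\eps_f$.

A \emph{polynomial on $\Delta_m$} is a real polynomial in finitely many of the variables $f_B$, $B\in\mathcal{T}_m$, and $\nu_f(i)$, $i\in[m]$. Each of these variables has degree one. Put
\[
w(f):=\prod_{i=1}^m\nu_f(i)^2.
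\]
This polynomial is $S_m$-invariant and positive on $\Delta_m$.

\begin{lemma}\label{lemma:moments}
Let $\phi$ and $\psi$ be finite measures on $\Delta_0\cup\cdots\cup\Delta_m$ such that $\eps_\phi$ and $\eps_\psi$ have the same restriction to $[n]$. Then
\begin{equation}\label{eq:moments}
\int_{\Delta_m}wp\,d\phi=\int_{\Delta_m}wp\,d\psi
\end{equation}
for every $S_m$-invariant polynomial $p$ of degree at most $n-2m$.
\end{lemma}

\begin{proof}
Take $B_1,\ldots,B_k\in\mathcal{T}_m$, with $k\le n$, such that each $i\in[m]$ belongs to at least two terms. Another sequence $B'_1,\ldots,B'_k\in\mathcal{T}_m$ produces the same relationally labeled structure if and only if there is $\sigma\in S_m$ with $B_j'=\sigma B_j$ for all $j$. Indeed, a bijection between the two structures sends repeated elements to repeated elements. It therefore permutes $[m]$ and sends blips to blips.

For $f\in\Delta_0\cup\cdots\cup\Delta_m$, the $\eps_f$-probability of this structure is thus a fixed positive multiple of
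\[
\sum_{\sigma\in S_m}f_{\sigma B_1}\cdots f_{\sigma B_k}.
\]
This sum vanishes off $\Delta_m$, so its integrals over $\Delta_m$ against $\phi$ and $\psi$ agree.

If $q$ is a monomial of degree at most $n-2m$, expanding the propensities writes $wq$ as a countable sum of products $f_{B_1}\cdots f_{B_k}$ of the above kind. Monotone convergence gives \eqref{eq:moments} for $p=\sum_\sigma q\circ\sigma$. These sums span the invariant polynomials of degree at most $n-2m$.
\end{proof}

\begin{prop}\label{prop:reduction}
Let $\phi$ be a finitely supported probability measure on $\Delta_0\cup\cdots\cup\Delta_N$, and let $d\ge1$ be an integer. Suppose that for each $m$, each union $Z$ of $S_m$-orbits of atoms of $\phi$ in $\Delta_m$, and each $h\in\Delta_m\setminus Z$, some polynomial of degree at most $d$ vanishes on $Z$ but not at $h$. Then $\eps_\phi$ is $(2d+2N)$-determined.
\end{prop}

\begin{proof}
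By Theorem \ref{thm:CD}, any relationally exchangeable law with the same restriction to $[2d+2N]$ has the form $\eps_\psi$. Consider the event that the first two relations share more than $r$ elements, or that more than $N$ elements each occur in at least two of the first $2N+2$ relations. Its $\eps_f$-probability is zero exactly when $f\in\FR(N,r)$. Hence $\psi$ may also be taken on $\Delta_0\cup\cdots\cup\Delta_N$.

We show by downward induction on $m$ that the restrictions of $\phi$ and $\psi$ to $\Delta_m$ are carried by the same finitely many orbits and give each the same mass. This implies $\eps_\phi=\eps_\psi$. The contributions of $\Delta_{m+1},\ldots,\Delta_N$ agree by induction. After subtracting them we may apply Lemma \ref{lemma:moments}.

Given $Z$ as in the statement, possibly empty, let $p_1,p_2,\ldots$ span the polynomials of degree at most $d$ that vanish on $Z$. Each is bounded on $\Delta_m$. Choose $c_j>0$ so that
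\[
P_Z:=\sum_jc_j\sum_{\sigma\in S_m}(p_j\circ\sigma)^2
\]
converges uniformly. Then $P_Z$ is invariant and nonnegative, has zero set $Z$, and satisfies \eqref{eq:moments}. Taking $Z$ to be the union of the orbits of all atoms in $\Delta_m$ gives $\psi(\Delta_m\setminus Z)=0$. Omitting one orbit from $Z$ then shows that $\phi$ and $\psi$ give it the same mass, since $wP_Z$ is a positive constant there.
\end{proof}

\subsection{Interpolation on one orbit}

For a finite group $G$, let $e(G)$ be the largest order of an element of $G$. The upper bound in \eqref{eq:main1} comes from the following theorem, whose bound does not involve the dimension of the representation.

\begin{thm}\label{thm:orbit}
Let a subgroup $G\le S_N$ act linearly on a finite-dimensional real vector space, and let $Z$ be an orbit. Every real function on $Z$ is the restriction of a polynomial of degree at most $e(G)\exp(C\log^7N)$.
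\end{thm}

The main step is to find one polynomial that is nonconstant and $\{0,1\}$-valued on $Z$. Starting from a linear function, we construct nonconstant functions that are invariant under larger and larger normal subgroups. When this process stops, it leaves a function that takes few values. Each step multiplies the degree, so we need there to be few steps, with at most one of them costing a factor $e(G)$.

We use the following published results.
\begin{itemize}
\item[(G1)] In a transitive permutation group of degree $n\ge2$, with any symmetric generating set, every element is a product of at most $\exp(C\log^5n)$ generators \cite{HS}.
\item[(G2)] A primitive permutation group of degree $n\ge2$ has composition length at most $\frac83\log_2n$ \cite{GPRV}.
\item[(G3)] A nonabelian simple primitive group of degree $n$ is isomorphic to an alternating group $A_m$ with $m\le n$, or has order at most $\exp(C\log^2n)$ \cite{Cameron,Maroti}. Every $6$-transitive subgroup of $S_m$ contains $A_m$ \cite{Cameron}.
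\end{itemize}
We also note that a simple quotient $T$ of a subgroup of $S_N$ acts faithfully and primitively on at most $N$ points. Indeed, the images in $T$ of the successive point stabilizers descend from $T$ to $1$ with indices at most $N$, so $T$ has a maximal subgroup of index at most $N$.

Let $\tau(H)$ be the number of isomorphism types of composition factors of $H$, and put
\[
s:=\lceil3\log_2N\rceil,\qquad b:=\lceil144\log(2\cdot N!)\rceil.
\]

\begin{lemma}\label{lemma:series}
A transitive group $H$ of degree at most $N$ has $\tau(H)\le s$. Every quotient $H$ of a subgroup of $S_N$ has a series of normal subgroups, of length at most $s\tau(H)$, in which each factor is a direct power of a simple group.
\end{lemma}

\begin{proof}
Direct products of simple groups, abelian ones included, form a class closed under quotients, normal subgroups and subdirect products. So every finite group $H$ has a smallest normal subgroup $H^\flat$ with quotient in this class. The operation $\flat$ commutes with surjective homomorphisms, and $M^\flat\le H^\flat$ when $M$ is normal in $H$.

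Let $\lambda(H)$ be the number of iterations of $\flat$ needed to reach $1$. It follows that $\lambda$ is at most the composition length, does not increase under quotients, and satisfies $\lambda(H)\le\lambda(H/M)+\lambda(M)$. Its value on a subdirect product is the maximum of its values on the factors. Also, each composition factor of a subdirect product is a composition factor of one of the factors.

We claim that $\lambda(H)$ and $\tau(H)$ are at most $3\log_2n$ when $H$ is transitive of degree $n$. This is clear for $n=1$. Otherwise take a system of blocks of minimal size $a\ge2$, allowing $a=n$, and let $M$ be the kernel of the action on the blocks. Then $M$ is a subdirect product of isomorphic groups, each normal in a primitive group of degree $a$. By (G2), $\lambda(M)$ and $\tau(M)$ are at most $3\log_2a$. Since $H/M$ is transitive of degree $n/a$, the claim follows by induction.

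A subgroup of $S_N$ is a subdirect product of transitive groups of degree at most $N$. Each of its quotients $H$ therefore has $\lambda(H)\le s$. Refine the series $H\ge H^\flat\ge\cdots$ by grouping the simple direct factors in each layer according to isomorphism type. These groupings are characteristic in the layer, so the refined series consists of normal subgroups.
\end{proof}

When a group acts on a finite set $Z$, a \emph{module} will mean a linear space of complex functions on $Z$ that is stable under the action. For a module $U$, let $U^{[d]}$ be the span of all products of at most $d$ functions from $U$ and their complex conjugates, including the constant $1$. This is again a module, and $(U^{[d]})^{[d']}\subseteq U^{[dd']}$. We say that a module \emph{splits} $Z$ if it contains a nonconstant $\{0,1\}$-valued function. By Lagrange interpolation, if $U$ contains a nonconstant function taking at most $t$ values, then $U^{[t]}$ splits $Z$.

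Suppose that $G$ is transitive on $Z$ and $U$ is a nontrivial irreducible module. Evaluating an orthonormal basis of $U$ and rescaling gives a map $\iota$ from $Z$ to the unit sphere of $\mathbb{C}^{\dim U}$. It satisfies $\iota(gz)=\pi(g)\iota(z)$, where $\pi$ is the unitary representation dual to $U$. Thus $\rho(y,z):=\|\iota(y)-\iota(z)\|$ is an invariant pseudometric. For $0<\delta\le1$ and $d=\lceil4\delta^{-2}\log(2|G|)\rceil$, define the nonnegative functions
\[
p_z(y):=\Bigl(1-\frac{\rho(y,z)^2}4\Bigr)^d=\Bigl(\frac{1+\operatorname{Re}\langle\iota(y),\iota(z)\rangle}2\Bigr)^d.
\]
They lie in $U^{[d]}$ and satisfy
\begin{equation}\label{eq:peak}
gp_z=p_{gz},\qquad p_z(z)=1,\qquad p_z(y)\le\frac1{2|G|}\quad\text{if }\rho(y,z)\ge\delta.
\end{equation}

The next lemma is an approximate form of the familiar fact that three pairwise commuting transitive permutation groups are abelian.

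\begin{lemma}\label{lemma:three}
Let a group $G$ of order at most $N!$ act transitively on $Z$, and let $U$ be a nontrivial irreducible module. Let $H_1,H_2,H_3$ be normal subgroups that centralize one another. Suppose that, for each $i$, every $H_i$-invariant function in $U^{[b]}$ is constant. Then $U$ is a direct sum of lines on which $H_1$ acts by distinct characters.
\end{lemma}

\begin{proof}
Take $\delta=1/6$ and fix $z\in Z$. The function $\sum_{h\in H_i}p_{hz}\in U^{[b]}$ is $H_i$-invariant and is at least $1$ at $z$. It is therefore at least $1$ everywhere. By \eqref{eq:peak}, every point of $Z$ is at distance less than $\delta$ from $H_iz$.

Write $\approx$ for distance less than $\delta$. Given $a,a'\in H_1$, choose $h_2\in H_2$ and $h_3\in H_3$ with $h_2z\approx az$ and $h_3z\approx a'z$. Then
\[
aa'z\approx ah_3z=h_3az\approx h_3h_2z=h_2h_3z\approx h_2a'z=a'h_2z\approx a'az.
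\]
Hence
\begin{equation}\label{eq:commutator}
\|\pi(a^{-1}a'^{-1}aa')\iota(z)-\iota(z)\|<2/3.
\end{equation}

By Clifford's theorem, all irreducible constituents of $\pi|_{H_1}$ have the same dimension $t$. On a constituent with character $\chi$, Schur's lemma shows that the average of $\pi(a'^{-1}aa')$ over $a'$ is the scalar $\chi(a)/t$. By the orthogonality relations, the average of $\pi(a^{-1})\chi(a)/t$ over $a$ is the scalar $t^{-2}$. Averaging \eqref{eq:commutator} gives $1-t^{-2}<2/3$, so $t=1$.

Thus $U$ is spanned by eigenfunctions of $H_1$. If nonzero eigenfunctions $u,v$ have the same character, then $u\bar u$ and $v\bar u$ are $H_1$-invariant members of $U^{[2]}$. They are constant, so $v$ is a multiple of $u$.
\end{proof}

\begin{lemma}\label{lemma:power}
There is an integer $Q$ with $2\le Q\le\exp(C\log^5N)$ and the following property. Let $M$ be a quotient of a subgroup of $S_N$, and suppose that $M\cong T^k$ with $T$ simple. Let $M$ act on a finite set $Z$, and let $U$ be a module on which $M$ acts nontrivially. Then $U^{[Q]}$ contains a function with at least two and at most $Q$ distinct translates under $M$.
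\end{lemma}

\begin{proof}
If $T$ is abelian, take an eigenfunction with nontrivial character. It has $|T|\le N$ translates. Now suppose that $T$ is nonabelian.

It suffices to work on one orbit on which some member of $U$ is nonconstant. A suitable function on that orbit can be lifted to $U^{[Q]}$, and the lift averaged over the stabilizer of the original function. So assume that $Z$ is transitive and, passing to a submodule, that $U$ is nontrivial and irreducible.

If $k\ge3$, write $M=H_1\times H_2\times H_3$ with at least $\lfloor k/3\rfloor$ simple factors in each $H_i$. The conclusion of Lemma \ref{lemma:three} is impossible: it would force $\dim U=1$ because $H_1$ is perfect, and then $U$ would be trivial because $M$ is perfect. Hence $U^{[b]}$ contains a nontrivial irreducible module on which some $H_i$ acts trivially. Pass to this module, to $M/H_i$, and to the set of $H_i$-orbits. This multiplies $k$ by at most $4/5$. Since $k\le\log_2N!$, we reach $k\le2$ after multiplying the degree by at most $\exp(C\log^2N)$.

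Now $M$ is $T$ or $T\times T$, so it has a faithful transitive action on at most $N^2$ points. Let $D\le\exp(C\log^5N)$ be the bound supplied by (G1), and put $\delta=1/D$. Fix $z\in Z$, and let $H$ be generated by the elements $g\in M$ with $\rho(gz,z)<\delta$. If $H=M$, the triangle inequality gives $\rho(gz,z)<1$ for all $g\in M$. This is impossible, because the vectors $\iota(gz)$ have average zero and $\|\iota(z)\|=1$. Thus $H$ is a proper subgroup.

There is a transitive $M$-set $\Omega$, of size at most $\exp(C\log^2N)$, on which $H$ is intransitive. By (G3), we can take $\Omega=M$ unless $T=A_m$ with $8\le m\le N$. In that case, if $H$ has a proper projection to some factor, use the action of that factor on $6$-tuples of distinct points, and apply (G3) again. Otherwise $M=A_m\times A_m$, and Goursat's lemma shows that $H$ is the graph of an automorphism. This automorphism is conjugation by some $\beta\in S_m$. Then $H$ preserves the subset $\{(i,\beta i):i\in[m]\}$ of $\Omega=[m]^2$.

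Let $O$ be an $H$-orbit in $\Omega$, and define
\[
u_a:=\sum_{g\in M:\ g^{-1}a\in O}p_{gz},\qquad a\in\Omega.
\]
Then $gu_a=u_{ga}$. If $a\in O$, the term $g=1$ gives $u_a(z)\ge1$. If $a\notin O$, every $g$ in the sum lies outside $H$, so $u_a(z)\le1/2$ by \eqref{eq:peak}. Thus each $u_a$ has between $2$ and $|\Omega|$ translates. This last step multiplies the degree by $\lceil4D^2\log(2|M|)\rceil\le\exp(C\log^5N)$.
\end{proof}

\begin{lemma}\label{lemma:few}
Let $G\le S_N$ act transitively on $Z$, and let $A$ be a normal subgroup with $\tau(G/A)\le2s$. If a module $U$ contains a nonconstant $A$-invariant function, then $U^{[d]}$ splits $Z$ for some $d\le\exp(C\log^7N)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:series}, there are normal subgroups $A=G_0\le\cdots\le G_l=G$, with $l\le2s^2$, whose successive quotients are powers of simple groups. Let $U_j$ be the module of $G_j$-invariant functions in $U^{[Q^{2j}]}$. Then $U_0$ contains a nonconstant function and $U_l$ does not. Choose $j$ so that $U_j$ contains one and $U_{j+1}$ does not.

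The group $G_{j+1}/G_j$ acts on the set of $G_j$-orbits, and it acts nontrivially on $U_j$. Lemma \ref{lemma:power} gives a nonconstant $u\in U_j^{[Q]}$ whose $G_{j+1}$-translates are $u_1,\ldots,u_t$, with $t\le Q$. The coefficients of $\prod_i(X-u_i)$ lie in $U_{j+1}$, so they are constant. Therefore $u$ takes at most $Q$ values, and $U^{[Q^{2j+2}]}$ splits $Z$. Finally, $Q^{2j+2}\le Q^{4s^2}\le\exp(C\log^7N)$.
\end{proof}

An intransitive subgroup of $S_N$ can have many types of composition factor. The next argument removes all but $2s$ of them while paying the factor $e(G)$ only once.

\begin{prop}\label{prop:split}
Let $G\le S_N$ act transitively on $Z$, and let $U$ be a module containing a nonconstant function. Then $U^{[d]}$ splits $Z$ for some $d\le e(G)\exp(C\log^7N)$.
\end{prop}

\begin{proof}
Let $I_0$ be the set of orbits of $G$ on $[N]$. For $I\subseteq I_0$, let $G_I$ be the permutation group induced on the union of the orbits in $I$. We maintain a set $I$ and a nontrivial irreducible module $W$ on which $G$ acts through $G_I$. The members of $W$ can then be regarded as functions on a transitive $G_I$-set, namely the set of orbits in $Z$ of the kernel of $G\to G_I$. Initially $I=I_0$ and $W\subseteq U$.

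For $J\subseteq I$, let $H_J$ be the kernel of $G_I\to G_{I\setminus J}$. These subgroups are normal, and disjoint sets $J$ give subgroups that centralize one another. Put $t=\lfloor|I|/3\rfloor$. Suppose that $t\ge1$ and that, for some $J$ of size $t$, the module $W^{[b]}$ contains a nonconstant $H_J$-invariant function. Then replace $I$ by $I\setminus J$, and replace $W$ by a nontrivial irreducible module of such invariant functions. Each replacement multiplies $|I|$ by at most $4/5$. So the process stops within $5\log N$ steps, with
\[
W\subseteq U^{[d_1]},\qquad d_1\le\exp(C\log^2N).
\]
If it stops with $|I|\le2$, then $\tau(G_I)\le2s$ by Lemma \ref{lemma:series}, and Lemma \ref{lemma:few} finishes the proof.

Otherwise Lemma \ref{lemma:three} applies to any three disjoint subsets of $I$ of size $t$. For every $J$ of size $t$, it decomposes $W$ into lines on which $H_J$ acts by distinct characters. Every element centralizing $H_J$ preserves each of these lines. Hence disjoint sets $J$ give the same lines. Any two sets of size $t$ are both disjoint from a third, so the lines do not depend on $J$.

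The group $G_I$ permutes these lines. Let $A$ be the normal subgroup that preserves each of them. For every $J$ of size $t$, the subgroup $H_{I\setminus J}$ centralizes $H_J$, so it lies in $A$. Therefore $G_I/A$ is a quotient of $G_J$ for \emph{every} such $J$. A composition factor of $G_I/A$ can thus be absent from at most $t-1$ of the transitive groups $G_{\{i\}}$, $i\in I$. Counting with Lemma \ref{lemma:series} gives
\[
\tfrac23|I|\,\tau(G_I/A)\le\sum_{i\in I}\tau(G_{\{i\}})\le s|I|.
\]
In particular $\tau(G_I/A)\le2s$.

Let $u$ span one of the lines. It is nonconstant, since $W$ is nontrivial and irreducible. The group $A$ acts on this line by a character with cyclic image of some order $q$. A generator of the image comes from an element of $G$, so $q\le e(G)$. The function $u^q$ is $A$-invariant. If it is constant, then $u$ takes at most $q$ values and $W^{[q]}$ splits $Z$. If it is nonconstant, apply Lemma \ref{lemma:few} to $W^{[q]}$ and the preimage of $A$ in $G$.
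\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orbit}]
Let $d$ be the bound in Proposition \ref{prop:split}; it is also valid for all subgroups of $G$. We show that every $S\subseteq Z$ with $|S|\ge2$ admits a real polynomial of degree at most $d$ that is nonconstant and $\{0,1\}$-valued on $S$.

Let $H$ be generated by the elements $g\in G$ with $gS\cap S\ne\emptyset$. Then $HS$ is a single $H$-orbit. Apply Proposition \ref{prop:split} to this orbit and the complex span of the linear functions, and take real parts. We obtain a real polynomial $p$ of degree at most $d$ that is nonconstant and $\{0,1\}$-valued on $HS$.

Suppose $p$ were constant on every translate $hS$, $h\in H$. For each generator $g$, the sets $hS$ and $hgS$ meet, so the two constants would agree. Then $p$ would be constant on $HS$, which it is not. Hence some $p\circ h$ is nonconstant on $S$, as required.

Multiplying the indicator of $S$ by $p\circ h$ or by $1-p\circ h$ gives the indicator of a nonempty set of size at most $|S|/2$. Starting from $S=Z$, we reach the indicator of a point in degree at most $d\log_2N!$. Its translates span all functions on $Z$.
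\end{proof}

\subsection{Interpolation on many orbits}

For \eqref{eq:main2} we need the exact rate at which the degree grows with the number of orbits. Cziszter and Domokos \cite{CzD} proved a related linear growth law for generalized Noether numbers. Their slope is the degree of the invariants needed to cut out the origin, which is at least the largest order of an eigenvalue. For interpolation, the eigenvalue order itself suffices.

\begin{prop}\label{prop:many}
For every finite group $G$ there is a constant $c(G)$ with the following property. Let $G$ act linearly on a finite-dimensional real space $V$, and suppose that every complex eigenvalue of every element has order at most the integer $\omega$. Then arbitrary real values on any $K+1$ distinct orbits are attained by an invariant polynomial of degree at most $K\omega+c(G)$.
\end{prop}

\begin{proof}
Put $q=|G|$. We may assume that $\omega\le q$. Let $W$ be the sum of all submodules of the regular representation $\mathbb{C}^G$ on which all eigenvalues have order at most $\omega$. Choose a linear functional $\ell$ on $V$ that is injective on the union of the given orbits. The equivariant linear map $v\mapsto(\ell(g^{-1}v))_{g\in G}$ takes values in $W$ and keeps these orbits distinct. It suffices to interpolate by complex polynomials on $W$, pull back, and take real parts. For a given $G$ there are finitely many choices of $\omega$, so our constants may depend on $\omega$ and $W$.

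Let $\mathcal{I}_j$ be the space of homogeneous invariants of degree $j$ on $W$, and fix a nonzero $v\in W$. The stabilizer $H$ of the line $\mathbb{C}v$ acts on it by a character of some order $m$, where $m\le\omega$ and $m$ divides $q$. Let $j\ge q$ be a multiple of $m$. There is a product $P$ of $j$ linear forms with $P(v)=1$ and $P(gv)=0$ for all $g\notin H$. Then $\sum_gP(gv)=|H|$, so $\mathcal{I}_j$ does not vanish at $v$.

It follows that the origin is the only common zero of $\mathcal{I}_q$. The same holds for $\mathcal{I}_a\cup\cdots\cup\mathcal{I}_{a+\omega-1}$, for each $a\ge q$. The Nullstellensatz, followed by averaging over $G$, gives an integer $c\ge\omega$ such that $\mathcal{I}_{j+q}=\mathcal{I}_q\mathcal{I}_j$ for $j\ge c$, and
\begin{equation}\label{eq:window}
\mathcal{I}_j=\sum_{i=a}^{a+\omega-1}\mathcal{I}_i\mathcal{I}_{j-i}\qquad\text{for }j\ge a+c,
\end{equation}
for each of the finitely many $a$ with $q\le a<2q$. Here a product of spaces means the span of the products. Multiplying \eqref{eq:window} by $\mathcal{I}_q$ passes from $(a,j)$ to $(a+q,j+q)$. So \eqref{eq:window} holds for all $a\ge q$, with the same $c$.

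Let $F_j$ be the space of restrictions to the given orbits of invariants of degree at most $j$. These spaces increase from dimension $1$ to dimension $K+1$, since the invariants of a finite group separate its orbits. The dimension increases at most $K$ times. Hence $F_{a+\omega-1}=F_{a-1}$ for some $a\in\{q,q+\omega,\ldots,q+K\omega\}$.

On our orbits, each factor from $\mathcal{I}_i$ in \eqref{eq:window} can now be replaced by an invariant of smaller degree. Thus $F_j=F_{j-1}$ for all $j\ge a+c$. Therefore $F_{K\omega+q+c}$ has dimension $K+1$.
\end{proof}

\subsection{Determination theorem}

We can now prove the bounds announced in Section \ref{section:introduction}.

\begin{thm}\label{thm:main}
There are an absolute constant $C$, and constants $c_N$ depending only on $N$, such that for all $N\ge2$, $1\le r\le N$ and $K\ge1$,
\begin{align*}
2KL(N)&\le n(N,N,K)\le KL(N)\exp(C\log^7N),\\
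2KL_r(N)&\le n(N,r,K)\le2KL_r(N)+c_N.
\end{align*}
In particular, as $N\to\infty$ and uniformly in $K$,
\[
n(N,N,K)=K\exp\bigl((1+o(1))\sqrt{N\log N}\bigr).
\]
\end{thm}

\begin{proof}
The lower bounds are Proposition \ref{prop:lower}(ii). For the upper bounds we verify the hypothesis of Proposition \ref{prop:reduction}. Let $Z\subseteq\Delta_m$ be a union of at most $K$ orbits, and let $h\in\Delta_m\setminus Z$. Choose a finite $S_m$-stable subset of $\mathcal{T}_m$ whose coordinates distinguish all points of $Z\cup S_mh$. Keeping only these coordinates places us in a finite-dimensional permutation representation of $S_m\le S_N$.

Let $O$ be an orbit in $Z$. By Theorem \ref{thm:orbit}, there are polynomials $P_z$, $z\in O$, of degree at most some $d_0\le L(N)\exp(C\log^7N)$, whose restrictions to $O$ are the point indicators. If all $P_z(h)$ vanish, then $1-\sum_zP_z$ vanishes on $O$ but not at $h$. Otherwise choose $z$ with $P_z(h)\ne0$, and multiply $P_z$ by an affine function that vanishes at $z$ but not at $h$. The product again vanishes on $O$ but not at $h$. Multiplying over the orbits in $Z$, we may take $d=K(d_0+1)$ in Proposition \ref{prop:reduction}. This proves the first upper bound.

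For the second, let $\sigma\in S_m$ and $B\in\mathcal{T}_m$. The positive elements of $B$ meet at most $r$ cycles of $\sigma$, of total length at most $N$. So the orbit of $B$ under $\sigma$ has length at most $L_r(N)$. Every eigenvalue in our permutation representation therefore has order at most $L_r(N)$. Apply Proposition \ref{prop:many} with value $0$ on $Z$ and value $1$ on $S_mh$. It allows $d=KL_r(N)+\max_{m\le N}\lceil c(S_m)\rceil$.

The final assertion follows from Landau's asymptotic formula for $\log L(N)$.
\end{proof}

\subsection{Special cases}

For $r=1$, which includes random partitions, $L_1(N)=N$ and so $n(N,1,K)=2KN+O_N(1)$. For $r=2$, which includes edge exchangeable graphs, $L_2(N)=(N^2-1)/4$ when $N\ge5$ is odd. In that case
\[
n(N,2,K)=\tfrac12K(N^2-1)+O_N(1).
\]
More generally, $L_r(N)\sim(N/r)^r$ for fixed $r$ as $N\to\infty$. The upper estimate follows from the arithmetic--geometric mean inequality. For the lower estimate use the pairwise coprime numbers $r!(t+i)+1$, $i\in[r]$, with $t$ as large as their sum allows.

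Crane and Dempsey select their canonical mixing measure by ranking the recurring elements by propensity, with an additional rule for ties. Our examples have many ties: in Proposition \ref{prop:lower}, every element $(i,a)$ has propensity $1/q_i$ whenever $q_i<L$. Superpolynomial growth in $N$ is impossible without ties.

\begin{prop}\label{prop:ties}
Let $\phi$ be a probability measure supported on at most $K$ points of $\FR(N,r)$. Suppose that, for each of these points, the recurring elements have distinct propensities. Then $\eps_\phi$ is $(2KrN+2N)$-determined.
\end{prop}

\begin{proof}
Let $f\in\Delta_m$ be an atom, and let $h\in\Delta_m$ lie outside its orbit. It suffices to separate $f$ from $h$ by an invariant polynomial of degree at most $rN$. Subtracting its value at $f$ and multiplying over atoms then allows $d=KrN$ in Proposition \ref{prop:reduction}.

If the multisets of propensities differ, use a power sum of the propensities of degree at most $m$. Otherwise relabel $h$ so that $\nu_h=\nu_f$, and choose $B$ with $h_B\ne f_B$. Let $B^+$ be its set of positive elements. Let $\ell_i$ be the polynomial of degree at most $m-1$ with $\ell_i(\nu_f(j))=\mathbf{1}\{i=j\}$ for $j\in[m]$. The invariant
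\[
x\longmapsto\sum_{\sigma\in S_m}x_{\sigma B}\prod_{i\in B^+}\ell_i(\nu_x(\sigma i))
\]
has degree at most $1+r(N-1)\le rN$. Its values at $f$ and $h$ are $(m-|B^+|)!\,f_B$ and $(m-|B^+|)!\,h_B$, which differ.
\end{proof}

\section{Concluding}

Partitions, graphs and paths share one representation theorem, but very different numbers of relations are needed to identify their laws. As the number of components grows, each costs $2N$ relations when $r=1$, about $N^2/2$ when $r=2$, and $2L(N)$ when relations may have any size. The obstruction concerns the size of each observed network. In Proposition \ref{prop:lower}, no number of independent networks with fewer than $L$ relations each carries any information about $\theta$.

These results are worst-case statements about exact equality of laws, and they give no rates of estimation above the threshold. We have not estimated $c_N$, and we do not know whether the factor $\exp(C\log^7N)$ in \eqref{eq:main1} can be replaced by a constant.

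\end{document}
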